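# Causal Mediation in a Survival Setting without Strict Positivity: Minimax Rates and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and van der Laan (2012) derived the efficient influence function of the mediation formula for a right-censored survival time with time-dependent mediators. Their theorem requires the treatment, mediator, survival and non-censoring probabilities to be bounded away from zero. We replace this requirement by a support condition and a bound on the $p$-th moment of the inverse probability weights, $1<p\le\infty$.

For a fixed number $t_0\ge2$ of visits, finite or cube-valued mediators, and likelihood components in Hölder balls of known smoothness, we determine the minimax rate up to logarithmic factors. The result covers every smoothness level and every covariate distribution on a cube. Apart from a boundary case, we also determine when uniformly efficient estimation is possible. If all components have smoothness $s$ and the full history has $d_N$ continuous coordinates, the condition is $p>2$ and $s>d_N/(3-2/p)$. Vanishing probabilities thus carry a cost even when all weights are bounded.

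## 1 Introduction

A treatment may affect survival through a mediator that is measured at each visit. Zheng and van der Laan (2012) defined natural direct and indirect effects for this setting and reduced their study to one functional, the mediation formula. Their Theorem 4 gives its efficient influence function (EIF) under strict positivity conditions P1–P4. These conditions exclude mediator densities that tend to zero, and histories after which death or dropout is arbitrarily likely.

Later work allows richer longitudinal data (Zheng and van der Laan, 2017; Díaz, Williams and Rudolph, 2022; Wang et al., 2023; Ou, He and Nabi, 2026). Its efficiency results control the inverse probabilities and require products of nuisance errors to be $o_P(n^{-1/2})$. For components of common Hölder smoothness $s$ in dimension $m$, the product condition amounts to $s>m/2$.

More is known for a single treatment decision. Under strict positivity the threshold is $s=m/4$ (Robins et al., 2009; Liu et al., 2017). Without strict positivity, the root-$n$ rate can fail (Khan and Tamer, 2010). Hirshberg and Wager (2021) obtain efficiency with square integrable weights and a Donsker regression class. Mou et al. (2023) find local minimax risks for regressions in a reproducing kernel Hilbert space. Dorn (2025) gives sufficient Hölder conditions for inference with thresholded doubly robust estimators. These are the closest earlier results.

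In this paper, we allow every factor of the longitudinal likelihood to vanish, and we prove upper and lower bounds with matching exponents for the mediation formula. For each $p>2$, our estimator is efficient without P1–P4 and with less common smoothness than the product condition requires. The lower bound shows that our smoothness threshold cannot be reduced.

Section 2 defines the parameter and states the results. Section 3 constructs the estimator, and section 4 discusses the limitations. Proofs are in the appendices.

## 2 The Mediation Formula without Strict Positivity

### 2.1 Data and parameter of interest

We observe $n$ i.i.d. copies of
$$O=\big(W,A,(Z_t,dN_t,dA_{C,t}:t=1,\dots,t_0)\big)\sim P,$$
listed in time order. Here $W\in[0,1]^d$, $d\ge1$, has an arbitrary law $Q_W$. The treatment $A$ is binary, and $dN_t$, $dA_{C,t}$ indicate failure and censoring at visit $t$. Observation ends at the time $\tilde T$ of the first failure or censoring.

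The mediator takes values either in a finite set with at least two points, in which case we put $k=0$, or in $[0,1]^k$. Densities are taken with respect to counting or Lebesgue measure, both denoted by $\kappa$.

Let $g_A$ be the treatment mechanism, $g_Z$ the conditional mediator density, and $Q_{dN}$, $g_C$ the failure and censoring hazards. For a treatment level $a$, write
$$G^a_t=\prod_{t'\le t}g_Z(z_{t'}\mid w,a,z_{1:t'-1}),$$
$$\bar Q^a_t=\prod_{t'\le t}\{1-Q_{dN}(t'\mid w,a,z_{1:t'})\},\qquad \bar G^a_{C,t}=\prod_{t'\le t}\{1-g_C(t'\mid w,a,z_{1:t'})\}.$$
For fixed levels $a,a'$, the mediation formula is
$$\Psi(P)=\int G^{a'}_{t_0}\,\bar Q^a_{t_0}\;d\kappa^{\otimes t_0}\,dQ_W .$$
We study this statistical parameter and refer to Zheng and van der Laan (2012) for its causal interpretation.

Split the formula into $J=2t_0$ steps, each with a history $X_j$, an at-risk indicator $R_j$ and a response $Y_j$:

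| Step $j$ | $X_j$ | $R_j$ | $Y_j$ |
|---|---|---|---|
| $2t-1$ | $(W,Z_{1:t-1})$ | $I(A=a',\tilde T>t-1)$ | $Z_t$ |
| $2t$ | $(W,Z_{1:t})$ | $I(A=a,\tilde T>t-1)$ | $dN_t$ |

Put $X_{J+1}=X_J$. Let $f_j(y\mid x)$ be the density of $Y_j$ given $X_j=x$ and $R_j=1$. For a function $\phi$ of $X_{j+1}$, let $\phi^{[j]}(x,y)$ equal $\phi(x,y)$ if $j$ is odd and $(1-y)\phi(x)$ if $j$ is even. Define
$$T_j\phi(x)=\int\phi^{[j]}(x,y)f_j(y\mid x)\,d\kappa(y),\qquad \phi_{J+1}=1,\qquad \phi_j=T_j\phi_{j+1}.$$
Then $\Psi=\int\phi_1\,dQ_W$.

The observed sub-probability law at step $j$ is $\mu_j(\cdot)=P(R_j=1,X_j\in\cdot)$. Its counterpart under the intervention is defined by $\nu_1=Q_W$ and $\int\phi\,d\nu_{j+1}=\int T_j\phi\,d\nu_j$.

### 2.2 Efficient influence function of the mediation formula

We use the following support condition.

**S1.** For every $j$, $\nu_j\ll\mu_j$.

Cancelling common factors shows that the weight $\omega_j=d\nu_j/d\mu_j$ equals $u_j/\pi_j$, $\mu_j$-almost everywhere, where
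$$\begin{aligned}u_{2t-1}&=\bar Q^a_{t-1},&\pi_{2t-1}&=g_A(a'\mid w)\,\bar Q^{a'}_{t-1}\,\bar G^{a'}_{C,t-1},\\ u_{2t}&=G^{a'}_t,&\pi_{2t}&=g_A(a\mid w)\,G^a_t\,\bar G^a_{C,t-1}.\end{aligned}\tag{1}$$

**Theorem 1.** *Suppose S1 holds at $P$. Then $\Psi(P)$ does not depend on the versions of the conditional densities. It is pathwise differentiable at $P$, along the submodels $(1+\varepsilon S)P$ with bounded scores $S$, if and only if*
$$D^*=\sum_{j=1}^JR_j\,\omega_j(X_j)\big\{\phi_{j+1}^{[j]}(X_j,Y_j)-\phi_j(X_j)\big\}+\phi_1(W)-\Psi(P)$$
*is square integrable. In that case $D^*$ is the nonparametric EIF.*

This is formula (26) of Zheng and van der Laan (2012). Relaxing the hypotheses at this stage is routine; compare Wang et al. (2023, Theorem 3.2). The substantive question is whether any estimator has influence function $D^*$.

### 2.3 Minimax rate and efficiency

Let $H^s(K)$ denote the following Hölder ball. For each value of the discrete coordinates, all derivatives up to order $\lceil s\rceil-1$ are bounded by $K$. Those of highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$.

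Fix $\alpha,\beta>0$, $1<p\le\infty$ and $K,M\ge1$. Let $\mathcal M$ be the set of laws that satisfy S1 and the following two conditions.

**S2.** For every $j$, $\|\omega_j\|_{L^p(\mu_j)}\le M$.

**S3.** There are versions, defined for all histories, with $g_A,g_Z,g_C\in H^\alpha(K)$ and $Q_{dN}\in H^\beta(K)$.

Given S3, strict positivity implies S1 and, for some $M$, S2 with $p=\infty$. The converse fails, because $u_j$ and $\pi_j$ may vanish together.

Put $q=1-1/p$, $d_N=d+kt_0$, $d_Z=d+k(t_0-1)$, and
$$\rho_N=\frac{\beta+q\alpha}{d_N+\alpha},\qquad \rho_Z=\frac{\alpha+q\alpha}{d_Z+\alpha},\qquad r=\min\Big\{\frac12,\;q,\;\rho_N,\;\rho_Z\Big\}.$$
Throughout, $P_n$ is the empirical measure and $n$ is sufficiently large. The constants $c,C>0$ depend only on the quantities that define $\mathcal M$.

**Theorem 2.** *The estimator $\hat\Psi_n$ of section 3 has the following properties.*

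*(i) $\sup_{P\in\mathcal M}E_P|\hat\Psi_n-\Psi(P)|\le Cn^{-r}(\log n)^C$.*

*(ii) If $p>2$ and $\min(\rho_N,\rho_Z)>1/2$, then*
$$\sup_{P\in\mathcal M}E_P\big|\hat\Psi_n-\Psi(P)-P_nD^*\big|\le Cn^{-1/2-c}.$$

*Suppose in addition that $a\ne a'$, $t_0\ge2$, $M\ge6$, and $K$ exceeds a constant depending on $(\alpha,\beta,d,k,t_0)$. Then the following hold, even if $W$ is known to be uniform and $g_A\equiv1/2$.*

*(iii) Every estimator $\tilde\Psi_n$ satisfies*
$$\sup_{P\in\mathcal M}P\big(|\tilde\Psi_n-\Psi(P)|\ge cn^{-r}(\log n)^{-2}\big)\ge c.$$

*(iv) If $p\le2$ or $\min(\rho_N,\rho_Z)<1/2$, no estimator satisfies $\tilde\Psi_n-\Psi(P)=P_nD^*+o_P(n^{-1/2})$ uniformly over $\mathcal M$.*

We call an estimator with the expansion in (iv) *uniformly efficient*. Setting $\alpha=\beta$ gives the following.

**Corollary 1.** *Let $\alpha=\beta=s$, and suppose the additional conditions of theorem 2 hold. A uniformly efficient estimator exists if $p>2$ and $s>d_N/(3-2/p)$. None exists if $p\le2$ or $s<d_N/(3-2/p)$.*

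For bounded weights the threshold is $d_N/3$. The obstruction comes from histories whose probability or density is near $n^{-\alpha/(d_N+\alpha)}$. At that level, a smooth mechanism can change by a large factor between neighbouring observations.

Parts (i) and (ii) allow $a=a'$. They therefore apply to a natural direct or indirect effect whenever S1–S3 hold for both mediation formulas in the contrast.

## 3 Estimation

The estimator is a sequential g-computation estimator. Each step uses an undersmoothed linear fit on its own subsample, as in Newey and Robins (2018). Its regressors are chosen to approximate the EIF weight, following the idea of Bang and Robins (2005).

Let $N=\lfloor n/(3J+1)\rfloor$ and $L=\log N$. We write $x\lesssim y$ for $x\le CL^Cy$, so **this notation hides logarithmic factors**.

### 3.1 A linear smoother for one step

Fix $j$ and drop it from the notation. Let $m=d+k\lfloor j/2\rfloor$. The history space is $[0,1]^m$, or finitely many copies of it when $k=0$. Dyadic cubes are taken within each copy.

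Put $(s,\gamma)=(\beta,\alpha)$ for even $j$ and $(s,\gamma)=(\alpha,\alpha\wedge\beta)$ for odd $j$. Then $f(y\mid\cdot)\in H^s(K)$. The functions $u$, $\pi$ and their factors lie in $H^\gamma(C)$.

Let $h$ be the largest power of $1/2$ not exceeding $N^{-1/(m+\gamma)}$. Put $\delta=h^\gamma$, so that $h^{-m}\asymp N\delta$.

The inputs are three independent samples of size $N$ and a fixed measurable function $v$ with $\|v\|_\infty\lesssim1$. Let $\hat\mu_2,\hat\mu_3$ be the empirical versions of $\mu$ in samples 2 and 3. Let $I_2,I_3$ index their at-risk observations.

**Implementation**

1. *Initial estimator.* Each factor of $\pi$ is a conditional density. Take a minimal sup-norm $\delta$-net of the conditional densities in $H^\gamma(C)$, made of such densities. Mix each member with the uniform density, giving the latter weight $\delta$. Maximize the likelihood over this net in sample 1, and multiply the fits to obtain $\tilde\pi$. A *stratum* is the intersection of a dyadic cube of side $h$ with a set $\{2^{i-1}<\tilde\pi\le2^{i}\}$. Since $(c\delta)^J\le\tilde\pi\le C$, each cube has $O(L)$ strata.

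2. *Features.* Let $\Phi(x)\in\mathbb R^\ell$ list the monomials of degree at most $L^2$ and their products with $v(x)$, all divided by $N$. Then $L^2\le\ell\lesssim1$ and $|\Phi|\le1$. Put $\lambda=e^{-L^3}$ and $\varepsilon=1/(\ell L^3)$.

3. *Pieces.* Start with $U$ equal to a stratum. While $\hat\mu_2(U)>\ell^{14}/N$, choose $0\preceq\Gamma\preceq\lambda^{-1}I$ to maximize
$$\hat\mu_2\big(U\cap\{\Phi^\top\Gamma\Phi\le1\}\big)\,(\det\Gamma)^\varepsilon .$$
Declare $S=U\cap\{\Phi^\top\Gamma\Phi\le1\}$ a *piece* and remove it from $U$. Do this for every stratum, and let $F$ be the set of points in no piece.

4. *Ridge weights.* For $x$ in a piece $S$, and $i\in I_3$ with $X_i\in S$, put
$$c_i(x)=N^{-1}\Phi(x)^\top\big(\hat\mu_3[1_S\Phi\Phi^\top]+\lambda I\big)^{-1}\Phi(X_i).$$

5. *Interpolation weights.* For each dyadic cube $Q$ of side at least $h$, consider the vectors $\Phi(X_i)$ with $i\in I_2$ and $X_i\in Q$. Select among them a basis of their span with maximal volume, indexed by $I_Q$. Say that $Q$ *covers* $x\in Q$ if
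$$\Phi(x)=\sum_{i\in I_Q}c_i\Phi(X_i)\quad\text{with all }|c_i|\le1.$$
For $x\in F$, let $c_i(x)$ be these coefficients for the smallest cube that covers $x$, if there is one.

6. *Truncation.* All weights not yet specified are zero. At any $x$ with $\sum_i|c_i(x)|>4\ell^4$, reset all weights to zero.

Ties are broken by a fixed measurable rule. Step 3 is a variant of the outlier removal of Dunagan and Vempala (2004). Step 5 uses barycentric spanners (Awerbuch and Kleinberg, 2008).

Write $c[\eta]=\sum_ic_i\,\eta(X_i)$ and $\bar c_i=\int\omega vc_i\,d\mu$.

**Lemma 1.** *For $P\in\mathcal M$ and every fixed $\eta\in H^s(K)$:*

*(a) $E\int\{\sum_ic_i^2+(c[\eta]-\eta)^2\}\,d\mu\lesssim\delta+h^{2s}$;*

*(b) $E\,|\int\omega v\,(c[\eta]-\eta)\,d\mu|\lesssim h^s\delta^q+N^{-q}+h^sN^{-1/2}$;*

*(c) $E\sum_i\bar c_i^{\,2}\lesssim N^{-1}+N^{-2q}$;*

*(d) if $p>2$, then $E\sum_i\{\bar c_i-N^{-1}I(i\in I_3)(\omega v)(X_i)\}^2\lesssim\delta^{1-2/p}/N$.*

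The lemma needs no smoothness of $v$, which allows it to be iterated.

### 3.2 Sequential g-computation

Split the data into $3J+1$ folds of size $N$, discarding any remainder. Assign three folds to each step.

1. Set $\hat\phi_{J+1}=1$.

2. For $j=J,\dots,1$, put $v^y=\hat\phi^{[j]}_{j+1}(\cdot,y)$. Let $c^y_i$ be the weights of section 3.1 for the input $v^y$. Writing $Y_i$ for the step-$j$ response of subject $i$, define
$$\hat\phi_j(x)=\sum_ic_i^{Y_i}(x)\,v^{Y_i}(x).$$

3. Average $\hat\phi_1(W)$ over the remaining fold.

4. Let $\hat\Psi_n$ be the mean of this estimate over the $3J+1$ cyclic rotations of the folds.

The truncation ensures $\|\hat\phi_j\|_\infty\lesssim1$ for every data set. The estimator does not use $p$, $M$ or $Q_W$.

## 4 Summary and Discussion

Under S1–S3, the minimax exponent of the mediation formula is the smallest of four numbers. The first is the parametric exponent, and the second reflects histories that are never observed. The last two reflect rare histories at the final hazard and at the final mediator.

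Theorem 2 leaves open the power of the logarithm and the boundary case $\min(\rho_N,\rho_Z)=1/2$. Its negative statements concern uniform performance, and they do not exclude efficiency at individual laws. We do not claim optimality in the smaller model where P1–P4 hold with fixed constants. The estimator is tuned with $\alpha$, $\beta$ and $K$, and $t_0$ is fixed. It is designed to establish attainability, and a practical version would need further work.

## Appendix A1

### Proof of Theorem 1

The kernel $f_j$ is determined $\mu_j$-almost everywhere, hence $\nu_j$-almost everywhere. By induction every $\nu_j$ is determined by $P$, and so is $\Psi$, the total mass of $\nu_{J+1}$.

Let $S$ be a bounded score. Let $S_j(x,y)$ be a bounded version of $E(S\mid R_j=1,X_j=x,Y_j=y)$, and put $\bar S_j=\int S_jf_j\,d\kappa$. Under $(1+\varepsilon S)P$ the kernel becomes $f_j(1+\varepsilon S_j)/(1+\varepsilon\bar S_j)$. By dominated convergence, the derivative of $\Psi$ at zero is
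$$E(\phi_1S)+\sum_j\iint\phi_{j+1}^{[j]}\,(S_j-\bar S_j)f_j\,d\kappa\,d\nu_j=E(D^*S).$$
The function $D^*$ is integrable and centered, because $\int\omega_j\,d\mu_j\le1$. Bounded scores are dense in $L^2_0(P)$. The derivative is therefore $L^2$-continuous exactly when $D^*\in L^2(P)$, and $D^*$ is then its representer. ∎

## Appendix A2

### Proof of Lemma 1

We work on an intersection of events, specified below, whose complement has probability $O(N^{-2})$. The complement is negligible in (a)–(c), because $\sum_i|c_i|\lesssim1$ and $\sum_i|\bar c_i|\lesssim1$ always. In (d), Hölder's inequality bounds its additional contribution by $\lesssim N^{-1}(N^{-2})^{1-2/p}$, which is also negligible.

Write $\|\omega\|_G$ for the $L^p(\mu)$ norm on a set $G$, so that $\int_G\omega\,d\mu\le\|\omega\|_G\,\mu(G)^q$. For any family of $\lesssim N\delta$ disjoint sets, S2 gives
$$N^{-q}\sum_G\|\omega\|_G\lesssim\delta^q,\qquad N^{-2q}\sum_G\|\omega\|_G^2\lesssim V,\tag{2}$$
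where $V=N^{-2q}$ if $p\le2$ and $V=\delta^{1-2/p}/N$ if $p>2$.

Dividing the density of $\mu$ by $\pi$ leaves $G^{a'}_{t-1}$ or $\bar Q^a_{t-1}$. Hence
$$\int\pi^{-1}\,d\mu\le C.\tag{3}$$

**Step 1. The initial estimator.** Let $g$ be a factor of $\pi$, with at-risk indicator $B$ and net $\mathcal G$. The sup-norm metric entropy of $H^\gamma(C)$ at radius $\delta$ is at most $C\delta^{-m/\gamma}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Thus $\log|\mathcal G|\le CN\delta$.

Let $\Lambda(g')$ be the likelihood ratio of $g'$ to $g$, and put $\mathsf h^2(g')=E\{B\int(\sqrt g-\sqrt{g'})^2d\kappa\}$. Then
$$E\Lambda(g')^{1/2}\le e^{-N\mathsf h^2(g')/2}.$$
Some $g_0\in\mathcal G$ has $g_0\ge c\delta$ and $|g_0-g|\le C\delta$, so
$$E\Lambda(g_0)^{-1}=\Big\{1+E\,B\!\int\frac{(g-g_0)^2}{g_0}\,d\kappa\Big\}^N\le e^{CN\delta}.$$
By Markov's inequality and a union bound, with probability at least $1-2N^{-2}$ the maximizer $\tilde g$ satisfies
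$$N^{-2}e^{-CN\delta}\le\Lambda(g_0)\le\Lambda(\tilde g)\le N^4|\mathcal G|^2e^{-N\mathsf h^2(\tilde g)}.$$
Since $N\delta\ge L$, we get $\mathsf h^2(\tilde g)\le C\delta$.

Where $\tilde g\notin[g/4,4g]$, we have $g\le4(\sqrt g-\sqrt{\tilde g})^2$. So a subject makes such a transition with probability at most $C\delta$. A subject with $R=1$ has made every transition that appears in $\pi$, and there are at most $J$ of them.

Choose $C_1\ge1$ so that, on each cube of side $h$, the Taylor polynomials $u^\circ,\pi^\circ$ of $u,\pi$ have error at most $C_1\delta$. Together with (3), we have shown
$$\mu(\mathcal B)\le C\delta,\qquad \mathcal B=\{\tilde\pi\notin[4^{-J}\pi,4^J\pi]\}\cup\{\pi\le2C_1\delta\}.\tag{4}$$

**Step 2. The pieces have bounded leverage.** We use a consequence of the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of sets has shatter coefficient $\mathcal S$. With probability at least $1-2\epsilon$, simultaneously over the class, each of the true and empirical masses is at most twice the other plus $4\{\log\mathcal S(2N)+\log(4/\epsilon)\}/N$.

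Condition on sample 1. Apply this to the sets $U\cap G$ and $U\setminus G$, where $U$ is a stratum or a dyadic cube of side at least $h$. Here $G$ is defined by at most $2\ell$ strict or weak polynomial inequalities of degree at most two in $\Phi$. Sauer's lemma gives $\log\mathcal S(2N)\le C\ell^3L$. So, on all these sets,
$$\mu\le2\hat\mu_2+\ell^4/N,\qquad\hat\mu_2\le2\mu+\ell^4/N.\tag{5}$$

Compare the maximizer in step 3 of the implementation with $\Gamma=I$. Since $(\det\Gamma)^\varepsilon\le e$, we get $\hat\mu_2(S)\ge\hat\mu_2(U)/e$. Each stratum thus has at most $3L$ pieces, and there are $\lesssim N\delta$ pieces in all. The pieces and the remainders of the strata belong to the class in (5). Hence
$$\mu(S)\ge\frac{\ell^{14}}{9N},\qquad\mu(S)\le3\hat\mu_2(S),\qquad\mu(F\cap Q)\lesssim\frac1N\tag{6}$$
for each piece $S$ and each cube $Q$ of side $h$.

We claim that, for every $\theta\in\mathbb R^\ell$,
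$$\sup_S(\theta^\top\Phi)^2\le\frac{\ell^4}{\mu(S)}\Big\{\int_S(\theta^\top\Phi)^2d\mu+\lambda|\theta|^2\Big\}.\tag{7}$$
Let $\Gamma$ be the matrix that defines $S$. The left side of (7) is at most $\sigma^2=\theta^\top\Gamma^{-1}\theta$, so we may assume $\sigma^2>9\ell\lambda|\theta|^2$. Then
$$\Gamma'=(1-1/\ell)\Gamma+9\theta\theta^\top/\sigma^2\preceq\lambda^{-1}I,\qquad\frac{\det\Gamma'}{\det\Gamma}\ge9(1-1/\ell)^{\ell-1}\ge e.$$

Let $G=S\cap\{(\theta^\top\Phi)^2>\sigma^2/(9\ell)\}$. On $S\setminus G$ we have $\Phi^\top\Gamma'\Phi\le1$. Maximality of $\Gamma$ therefore gives $\hat\mu_2(S\setminus G)\le e^{-\varepsilon}\hat\mu_2(S)$, and so $\hat\mu_2(G)\ge\varepsilon\hat\mu_2(S)/2$. By (5) and (6), $\mu(G)\ge\varepsilon\mu(S)/15$. It follows that
$$\int_S(\theta^\top\Phi)^2d\mu\ge\frac{\sigma^2\mu(S)}{135\,\ell^2L^3}\ge\frac{\sigma^2\mu(S)}{\ell^4},$$
which proves (7).

**Step 3. Approximating the weight.** We construct functions $\tilde\omega,\Omega,\chi$ such that
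$$|\omega v-\tilde\omega|\lesssim\Omega\chi,\qquad\|\Omega\|_{L^p(\mu)}\le C,\qquad0\le\chi\le1,\qquad\int\chi\,d\mu\lesssim\delta.\tag{8}$$
Moreover, $\tilde\omega=0$ on $F$, and on each piece $\tilde\omega=\tilde\theta^\top\Phi$ with $|\tilde\theta|\le e^{CL^2}$. In particular, $\sqrt\lambda\,|\tilde\theta|$ is smaller than every fixed power of $1/N$.

Call a piece *clean* if $\mu(S\cap\mathcal B)\le\mu(S)/(2\ell^4)$. On the other pieces and on $F$, set $\tilde\omega=0$, $\chi=1$ and $\Omega=\omega$. These sets have total mass $\lesssim\delta$ by (4) and (6).

Let $S$ be clean. It lies in one stratum, so there is a number $\pi^*\in[c\delta^J,C]$ with $\pi^\circ\in[c\pi^*,\pi^*]$ on $S\setminus\mathcal B$. For a large constant $C_2$, define the polynomial
$$\psi=\frac{u^\circ}{\pi^*}\sum_{0\le i<C_2L}\Big(1-\frac{\pi^\circ}{\pi^*}\Big)^i.$$
It has degree $O(L)$ and coefficient norm at most $e^{CL^2}$, so $\tilde\omega=v\psi$ has the required form. On $S\setminus\mathcal B$, $\psi$ equals $u^\circ/\pi^\circ$ up to a relative error of at most $1/N$, and $\pi^\circ\ge\pi/2$. Therefore
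$$|\psi-\omega|\le C(1+\omega)\,\delta/\pi\qquad\text{on }S\setminus\mathcal B.$$

Let $\bar\omega$ be the $\mu$-average of $1+\omega$ over $S$, and let $\tau=\sup_S|\tilde\omega|$. By (7) and cleanliness,
$$\tau^2\le\frac{\tau^2}2+\frac{\ell^4\tau}{\mu(S)}\int_{S\setminus\mathcal B}|\tilde\omega|\,d\mu+1.$$
Hence $\tau\lesssim\bar\omega$. Set $\Omega=1+\omega+\bar\omega$ on $S$. Set $\chi=\delta/\pi$ on $S\setminus\mathcal B$ and $\chi=1$ on $S\cap\mathcal B$. Then (8) follows from (3), (4) and Jensen's inequality.

Applying Hölder's inequality to (8) gives
$$\int|\omega v-\tilde\omega|\,d\mu\lesssim\delta^q,\qquad\text{and, if }p>2,\qquad\int(\omega v-\tilde\omega)^2d\mu\lesssim\delta^{1-2/p}.\tag{9}$$

**Step 4. The set $F$.** By Cramer's rule and maximality of the volume, a cube $Q$ covers every $X_i\in Q$ with $i\in I_2$. Being covered is defined by $2\ell$ linear inequalities in $\Phi$. By (5), the part of $Q$ that $Q$ does not cover has mass at most $\ell^4/N$.

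Let $F_Q$ be the set of points of $F$ whose smallest covering cube is $Q$. Then $\mu(F_Q)\lesssim1/N$. For side $h$ this is (6). For larger cubes it holds because no child of $Q$ covers a point of $F_Q$. The points covered by no cube also have mass $\lesssim1/N$.

The weights reproduce Taylor polynomials. So $|c[\eta]-\eta|\lesssim2^{-ls}$ on $F_Q$ when $Q$ has side $2^{-l}$. Therefore
$$\int_F\omega\,|v|\,|c[\eta]-\eta|\,d\mu\lesssim\sum_{l\ge0:\,2^{-l}\ge h}2^{-ls}\Big(\frac{2^{lm}}N\Big)^q\lesssim N^{-q}+h^s\delta^q.\tag{10}$$
The last bound holds because the $O(L)$ terms form a geometric sequence.

Each index lies in $O(L)$ of the sets $I_Q$, and $|I_Q|\le\ell$. By (2),
$$\sum_{i\in I_2}\bar c_i^{\,2}\lesssim\sum_Q\Big(\int_{F_Q}\omega\,d\mu\Big)^2\lesssim V.\tag{11}$$
The contribution of $F$ to (a) is $\lesssim\mu(F)\lesssim\delta$.

**Step 5. The ridge fits.** Condition on samples 1 and 2. On a piece $S$, put
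$$H=\mu[1_S\Phi\Phi^\top]+\lambda I,\qquad z=1_SH^{-1/2}\Phi,\qquad\Delta=(\hat\mu_3-\mu)[zz^\top].$$
Then $\mu[zz^\top]\preceq I$, and $|z|^2\le\ell^4/\mu(S)$ by (7).

Let $\theta_0$ minimize $\int_S(\eta-\theta^\top\Phi)^2d\mu+\lambda|\theta|^2$, and put $e=\eta-\theta_0^\top\Phi$ on $S$. The normal equation and comparison with $\theta=0$ give
$$\mu[1_S\Phi e]=\lambda\theta_0,\qquad\lambda|\theta_0|^2\le K^2.\tag{12}$$
Let $\theta_1$ represent the Taylor polynomial of $\eta$, so that $|\theta_1|\le CN$. The objective at $\theta_1$ is at most $Ch^{2s}\mu(S)$, and it dominates $(\theta_1-\theta_0)^\top H(\theta_1-\theta_0)$. By (7), $\sup_S|e|\lesssim h^s$.

Put $\xi=(\hat\mu_3-\mu)[ze]$. Apply Bernstein's inequality coordinatewise and use (6). With probability $1-O(N^{-2})$, every piece satisfies
$$\hat\mu_3(S)\le2\mu(S),\qquad\|\Delta\|\le\frac{\ell^6}{\sqrt{N\mu(S)}}\le\frac12,\qquad|\xi|\lesssim h^sN^{-1/2}.$$
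For $x\in S$ and $i\in I_3$, the definitions and (12) give
$$c_i(x)=N^{-1}z(x)^\top(I+\Delta)^{-1}z(X_i),\qquad c[\eta]-\eta=-e+z^\top(I+\Delta)^{-1}\xi.\tag{13}$$
Thus $\sum_i|c_i|\le4\ell^4$, and the truncation is inactive. Also $\sum_ic_i^2\lesssim1/(N\mu(S))$ and $|c[\eta]-\eta|\lesssim h^s$ on $S$. Integrating and summing over the pieces proves (a).

Next put $b=\mu[\omega vz]$ and $\Delta'=(I+\Delta)^{-1}-I$. Since $\mu(S)\ge1/N$,
$$|b|\lesssim\|\omega\|_S\,\mu(S)^{q-1/2},\qquad|b|\,\|\Delta'\|\lesssim\|\omega\|_S\,N^{1/2-q}.\tag{14}$$
Let $\omega^\dagger=b^\top z$ on each piece and $\omega^\dagger=0$ on $F$. This is the piecewise ridge projection of $\omega v$. Using Hölder's inequality if $p\ge2$, and $\mu(S)\ge1/N$ otherwise,
$$\int(\omega^\dagger)^2d\mu\le\sum_S|b|^2\lesssim\sum_S\|\omega\|_S^2\,\mu(S)^{1-2/p}\lesssim1+N^{1-2q}.\tag{15}$$

By (13), the contribution of the pieces to the integral in (b) is
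$$-\sum_S\int_S\omega ve\,d\mu+(\hat\mu_3-\mu)[\omega^\dagger e]+\sum_Sb^\top\Delta'\xi.$$
We bound the three terms in turn.

- By (12), $\int_S\tilde\omega e\,d\mu=\lambda\tilde\theta^\top\theta_0$, which is negligible. So (9) bounds the first term by $\lesssim h^s\delta^q$.
- The second term is a centered average. By (15), its mean absolute value is $\lesssim h^s(N^{-1/2}+N^{-q})$.
- The third term is $\lesssim h^s\delta^q$ by (14) and (2).

Together with (10), this proves (b).

Finally, for $i\in I_3$ with $X_i\in S$, we have $N\bar c_i=\omega^\dagger(X_i)+b^\top\Delta'z(X_i)$. Since $\hat\mu_3[zz^\top]\preceq2I$, (14) and (2) give
$$\sum_{i\in I_3}\{\bar c_i-\omega^\dagger(X_i)/N\}^2\le\frac2N\sum_S|b|^2\|\Delta'\|^2\lesssim V.\tag{16}$$
Part (c) follows from (11), (15) and (16).

If $p>2$, compare the ridge objective for $\omega v$ at $\omega^\dagger$ and at $\tilde\omega$. By (9), $\int(\omega^\dagger-\omega v)^2d\mu\lesssim\delta^{1-2/p}$. With (11) and (16), this proves (d). ∎

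## Appendix A3

### Proof of Theorem 2, parts (i) and (ii)

Consider one rotation of the folds. By the definition of $\nu_j$,
$$\int\hat\phi_1\,dQ_W-\Psi=\sum_{j=1}^JB_j,\qquad B_j=\int\omega_j\,(\hat\phi_j-T_j\hat\phi_{j+1})\,d\mu_j.$$
Fix $j$. Condition on the folds of later steps, on sample 1, and on the risk indicators and at-risk histories in samples 2 and 3. The $Y_i$ are then independent, with densities $f(\cdot\mid X_i)\le K$. The random part of $B_j$ is $\sum_i\bar c_i^{\,Y_i}$.

Writing $\eta^y=f(y\mid\cdot)$, the conditional mean of $B_j$ is
$$\iint\omega v^y\,(c^y[\eta^y]-\eta^y)\,d\mu\,d\kappa(y).$$
Its conditional variance is at most $K\int\sum_i(\bar c_i^{\,y})^2d\kappa(y)$. Apply lemma 1(b) and (c) for each $y$, and integrate:
$$E|B_j|\lesssim N^{-(s+q\gamma)/(m+\gamma)}+N^{-q}+N^{-1/2}.$$

For even $j$, the exponent $(s+q\gamma)/(m+\gamma)$ is at least $\rho_N$. For odd $j$ and $\alpha\le\beta$, it is at least $\rho_Z$. For odd $j$ and $\beta<\alpha$, it is at least $(\alpha+q\beta)/(d_Z+\beta)\ge\rho_N$. Averaging $\hat\phi_1$ over the last fold adds an error $\lesssim N^{-1/2}$. This proves (i).

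Now assume the conditions of (ii), and let $P^{(j)}$ be the empirical measure of sample 3 at step $j$. Subtract from $B_j$ the conditionally centered term
$$P^{(j)}\Big[R_j\,\omega_j\big\{\hat\phi^{[j]}_{j+1}(X_j,Y_j)-T_j\hat\phi_{j+1}(X_j)\big\}\Big].\tag{17}$$
The conditional mean is unchanged, and the conditional variance is now controlled by lemma 1(d). The difference therefore has mean absolute value $O(N^{-1/2-c})$.

It remains to replace $\hat\phi$ by $\phi$. The same conditioning and lemma 1(a) give
$$E\int(\hat\phi_j-T_j\hat\phi_{j+1})^2d\mu_j\lesssim\delta+h^{2s}.$$
Put $\epsilon_j=E\int|\hat\phi_j-\phi_j|\,d\nu_j$. By Cauchy–Schwarz and S2, $\epsilon_j\le\epsilon_{j+1}+O(N^{-c})$. As $\epsilon_{J+1}=0$, all $\epsilon_j$ are $O(N^{-c})$.

Replacing $\hat\phi_{j+1}$ by $\phi_{j+1}$ changes (17) by a centered average. For any $\tau>0$, its variance is at most
$$\frac1N\,E\int\omega_j^2\,T_j\big[(\hat\phi_{j+1}-\phi_{j+1})^2\big]d\mu_j\lesssim\frac1N\Big(\tau\epsilon_{j+1}+\int_{\omega_j>\tau}\omega_j^2\,d\mu_j\Big).$$
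Take $\tau$ to be a small positive power of $N$. Since $p>2$, the bound is $O(N^{-1-c})$. Likewise, replacing $\hat\phi_1$ by $\phi_1$ in the centered average over the last fold has variance $\lesssim\epsilon_1/N$.

Thus one rotation has error equal to the sum of the terms of $D^*$, each averaged over its own fold, plus a remainder that is $O(N^{-1/2-c})$ in $L^1$. Over all rotations, each fold takes each role once. The discarded observations contribute $O(1/n)$ in $L^1$. This proves (ii). ∎

## Appendix A4

### Proof of Theorem 2, parts (iii) and (iv)

We use priors with matching moments, a method of Lepski, Nemirovski and Spokoiny (1999). Ma et al. (2021) use related polynomial approximation arguments for unknown behaviour probabilities in bandits.

**Two submodels.** Let $W$ be uniform and $g_A\equiv1/2$. Unless stated otherwise, mediators are uniform and there is no failure or censoring.

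Fix smooth mediator densities $b_0,b_1$ with disjoint compact supports. If $k\ge1$, take $b_1$ to be a positive constant on some subcube. If $k=0$, take two point masses. Each submodel is indexed by a constant $u\in(0,1]$ and two functions $\pi,\eta$ of $m$ continuous coordinates.

*Submodel I* has $(m,s)=(d_N,\beta)$. The functions depend on the continuous coordinates of $(W,Z_{1:t_0})$.

- Under $a'$, the density of $Z_{t_0}$ is $ub_1+(1-u)b_0$.
- Under $a$, it is $\pi b_1+(1-\int\pi b_1\,d\kappa)\,b_0$, where $\pi\le1/2$.
- Under $a$, the probability of surviving visit $t_0$ is $\eta$ on the support of $b_1$, and $1/2$ elsewhere.

*Submodel II* has $(m,s)=(d_Z,\alpha)$. The functions depend on the continuous coordinates of $(W,Z_{1:t_0-1})$.

- Under $a'$, a subject remains uncensored at visit $t_0-1$ with probability $\pi$. The density of $Z_{t_0}$ is then $\eta b_1+(1-\eta)b_0$.
- Under $a$, a subject survives visit $t_0-1$ with probability $u$. The density of $Z_{t_0}$ is then $(b_0+b_1)/2$.
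- Under $a$, the probability of surviving visit $t_0$ is a fixed smooth function of $Z_{t_0}$. It equals 1 on the support of $b_1$ and 0 on that of $b_0$.

In submodel I, $\Psi=1/2+u\int(\eta-1/2)b_1$. In submodel II, $\Psi=u\int\eta$.

Suppose $\pi\ge\pi_0>0$ and $u=\pi_0^q$. Then S1 holds. Every weight is at most 4, except on the branch reached through $\pi$, where it equals $2u/\pi$. That branch contributes at most $2u\pi_0^{-q}=2$ to the $L^p$ norm. So S2 holds with $M=6$.

**The exponents $1/2$ and $q$.** Use submodel II with constant functions. The choices $\pi=u=1$ and $\eta=1/2\pm n^{-1/2}/4$ give sample laws with bounded Kullback–Leibler divergence. The two-point argument then gives the lower bound $cn^{-1/2}$.

Next take $\pi=1/n$, $u=n^{-q}$ and $\eta\in\{1/4,3/4\}$. With probability at least $1/2$, no subject in arm $a'$ reaches visit $t_0$. The two sample laws coincide on this event, while the values of $\Psi$ differ by $n^{-q}/2$. This gives the lower bound $cn^{-q}$.

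On the same event,
$$P_nD^*=P_n\big[2\eta\,I(A=a)(1-dN_{t_0-1}-u)\big].$$
The right side is centered with variance at most $4u/n=o(1/n)$. A uniformly efficient estimator would thus be within $o_P(n^{-1/2})$ of both values of $\Psi$ on this event. For $p\le2$ we have $q\le1/2$, so this is impossible.

**The exponents $\rho_N$ and $\rho_Z$.** Put
$$h=n^{-1/(m+\alpha)},\qquad\epsilon=c_0h^\alpha,\qquad D=\lceil4\log_2n\rceil,\qquad\xi_0=\frac1{32D^2},$$
where $c_0$ is a small constant. Choose $\asymp h^{-m}$ disjoint cubes of side $h$, called cells. In submodel I with $k\ge1$, place them where $b_1$ is a positive constant.

Fix smooth functions $\psi_1,\psi_2$, compactly supported in the open unit cube and bounded in absolute value by 1. Require that $\psi_1$ integrate to zero along the last coordinate, that $\psi_1=1$ on the support of $\psi_2$, and that $\int\psi_2>0$. Rescale them to each cell.

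On a cell with parameters $\xi\in[\xi_0,1]$ and $|\zeta|\le\xi_0$, set
$$\pi=\epsilon\{1+(\xi-1)\psi_1\},\qquad\eta=\tfrac12+c_0h^s\psi_2\,\zeta/\xi.$$
Off the cells, set $\pi=\epsilon$ and $\eta=1/2$. Take $u=(\epsilon\xi_0)^q$.

Then $\pi\in[\epsilon\xi_0,2\epsilon]$, $\pi\in H^\alpha(C)$ and $\eta\in H^s(C)$, so these laws belong to $\mathcal M$. For a constant $c_1>0$ and a number $\Psi_0$ that does not depend on the cell parameters,
$$\Psi=\Psi_0+c_1u\,h^{s+m}\sum_{\text{cells}}\zeta/\xi.\tag{18}$$

*The priors.* No polynomial of degree at most $D$ is within $1/8$ of $\xi_0/\xi$ on $[\xi_0,1]$. Indeed, Markov's polynomial inequality would bound its derivative by $2D^2(9/8)/(1-\xi_0)\le3D^2$. It would then change by at most $3/32$ on $[\xi_0,2\xi_0]$, whereas it must change by at least $1/4$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\varpi$ on $[\xi_0,1]$ of total variation one that annihilates these polynomials and has $\int(\xi_0/\xi)\,d\varpi\ge1/8$. Define priors $\Pi_\pm$ by drawing $\xi$ from $|\varpi|$ and setting
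$$\zeta=\pm\xi_0\,\frac{d\varpi}{d|\varpi|}(\xi).$$
All moments of $(\xi,\zeta)$ up to degree $D$ agree under $\Pi_+$ and $\Pi_-$.

Draw the parameters independently across cells. By (18) and Chebyshev's inequality, with probability tending to one under the respective prior,
$$\pm(\Psi-\Psi_0)\ge c\,uh^s,\qquad uh^s\asymp n^{-(s+q\alpha)/(m+\alpha)}(\log n)^{-2q}.\tag{19}$$

*The mixtures are indistinguishable.* Let $P_*$ be the law with $(\xi,\zeta)=(1,0)$ in every cell. Both $\pi$ and
$$\pi\eta=\pi/2+\epsilon c_0h^s\psi_2\zeta$$
are affine in $\theta=(\xi,\zeta)$. In submodel I with $k\ge1$, we also have $\int\pi b_1\,d\kappa=\epsilon$.

The likelihood ratio of one observation with respect to $P_*$ therefore has the form $1+\sum_l\varphi_{l,\theta_l}$, with one term for each cell $l$. The function $\varphi_{l,\theta}$ is centered, is affine in $\theta$, and satisfies $P_*\varphi_{l,\theta}^2\le C\epsilon h^m$. It vanishes outside the event $\mathcal O_l$ that the history falls in cell $l$. In particular, $P(\mathcal O_l)$ does not depend on the parameters.

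Condition on the cell memberships, and let $n_l$ be the count in cell $l$. Both mixtures are then products over cells. Write $\Pi=\Pi_+-\Pi_-$, and take inner products under $P_*(\cdot\mid\mathcal O_l)$. The squared $L^2$ distance between the two mixture likelihood ratios in cell $l$ is
$$\iint\big(1+\langle\varphi_{l,\theta},\varphi_{l,\theta'}\rangle\big)^{n_l}\,d\Pi(\theta)\,d\Pi(\theta')\le4\sum_{i>D}\binom{n_l}{i}\Big(\frac{C\epsilon h^m}{P_*(\mathcal O_l)}\Big)^i,$$
because the terms of degree $i\le D$ vanish.

Now $E\binom{n_l}{i}\le\{nP_*(\mathcal O_l)\}^i$ and $n\epsilon h^m=c_0$. For small $c_0$, the expectation of the right side is at most $4\cdot2^{-D}$. The total variation distance between the full mixtures is thus at most $Ch^{-m}2^{-D/2}\to0$.

No test can therefore distinguish the two priors. By (19), every estimator has error at least $c\,uh^s$ with probability at least $1/2-o(1)$ under some law in the submodel. Submodels I and II give the exponents $\rho_N$ and $\rho_Z$, which proves (iii).

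For $p>2$, $P_nD^*=O_P(n^{-1/2})$ uniformly over $\mathcal M$. So (iii) excludes uniform efficiency when $\min(\rho_N,\rho_Z)<1/2$. The case $p\le2$ was settled above, and (iv) follows. ∎
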